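# A short dual proof of revenue convergence for ride-hailing admission under Poisson arrivals and a margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ride-hailing operator that plans with estimated demand may accept different requests than it would with the true forecast. Mo, Zhou, Zhang, and Yang (2026) bound the resulting revenue difference for their learned spatial opportunity cost admission policy. With fixed positive regularization, a fixed threshold, Poisson arrivals, and a margin condition, the difference is $O(D^{-1/2})$ after $D$ historical days. We give a simpler proof of this theorem with the same assumptions and the same constants. The main step is to show that the planned service fraction of a request changes by at most the total forecast error. The original proof compares marginal costs and decomposes the difference of two plans into cycles. We instead sum the vehicle constraints over one level set of the change in dual prices, and the inequality follows from the signs of the terms. We also give a smaller instance showing that the exponent cannot be improved under these assumptions.

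## 1. Introduction

A fleet operator has to answer each ride request without knowing which requests will follow. Learned spatial opportunity cost admission (LSOA), introduced by Mo et al. (2026), does so by solving a regularized fleet plan for forecast demand. The plan assigns a fraction of a vehicle to the request in hand, and the operator accepts if this fraction is large enough. An error in the forecast can therefore reverse an admission and change where vehicles are for the rest of the day.

The main revenue guarantee of Mo et al. (2026, Theorem 3) bounds the effect of these errors under Poisson arrivals and a margin condition. Most of its proof concerns a deterministic question. If the forecast changes anywhere in the network, how far can the fraction assigned to the current request move?

An example shows the difficulty. One vehicle is idle, the current ride pays 10, and forecast rides from the same region pay 100. All trips end beyond the planning window, and the regularization parameter is one. With 0.9 forecast requests, the plan gives the current ride a fraction of 0.1 and prices the vehicle at 10.80. With 1.1 forecast requests, the fraction is zero and the price is about 99.18. The price has moved a great deal and the fraction very little. A useful argument should therefore not depend on the size of the price change.

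Our argument uses only the order of the price changes. We divide the region–time pairs into two groups, according to whether their price change is at least that at the destination of the current ride. Rides into the first group have become more attractive, and rides out of it less attractive. Since vehicles are conserved, any increase in the current fraction must be offset by changes in the forecast counts.

This paper contributes the following.

1. For positive regularization, we prove the sensitivity bound of Mo et al. (2026, Lemma 1) from one telescoping identity and complementary slackness (Lemma 1).
2. We obtain a self-contained proof of their revenue theorem under Poisson arrivals and the margin condition, with its constants unchanged (Theorem 2).
3. We prove tightness of the rate with two demand contexts, one planning interval, and threshold one-half (Proposition 2).

Section 2.3 identifies which steps are new and which are taken from earlier work.

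## 2. Literature review

The proof draws on work on admission from deterministic plans and on the sensitivity of network flows.

### 2.1. Planning approximations and admission thresholds

Akan and Ata (2009) use a quadratic perturbation to obtain unique booking rates from bid prices. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) apply thresholds to re-solved fractional plans with fixed resource budgets. Mo et al. (2026) combine regularization and thresholds for vehicles that are reused at their destinations. The model, the policy, and the statements of Lemma 1 and Theorems 1 and 2 below are theirs.

### 2.2. Sensitivity of network flows

Granot and Veinott (1985) study how optimal convex-cost flows respond to arc parameters through the cycles of the network. Their ripple and smoothing theorems bound changes in optimal flows, and Lemma 1 is an inequality of the smoothing type. Gautier, Granot, and Zheng (1998) extend this theory to monotropic programs.

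Arguments with node potentials are classical for monotone electrical networks (Duffin 1947, Minty 1960). In particular, cutting a network at a voltage level is a standard way to show that no resistor carries more current than the source supplies. See Wolaver (1970) for this no-gain property and Lyons and Peres (2016) for linear networks. We borrow this device and apply it to the difference of two price vectors. Monotonicity and conservation also underlie the $\ell_1$ contraction principle of Como, Lovisari, and Savla (2015).

### 2.3. Differences from key references

The proof of Mo et al. (2026) is the only earlier proof of the revenue theorem that we know. It obtains the sensitivity bound in five steps:

1. Convert the plan to a network flow.
2. Order the marginal costs on arcs whose flow changes by more than their capacity does, checking the boundary and zero-capacity cases.
3. Decompose the difference of two optimal flows into cycles.
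4. Perturb both optima to show that each cycle through the current request meets an exceptional arc.
5. Charge the cycles to those arcs.

We replace these steps with one identity evaluated at one indicator function. The same identity gives the admission rule, and the prices are those that LSOA already computes. We use no theorem from Section 2.2. The only optimization result needed is the Karush–Kuhn–Tucker (KKT) theorem.

The passage from sensitivity to revenue, by a first-disagreement coupling and Poisson moments, follows Mo et al. (2026). We give it in full, in condensed form. Our tightness instance simplifies their three-context construction. Their results on threshold optimality and validation are not needed for the revenue theorem, and we do not treat them.

## 3. Problem description

### 3.1. Requests and vehicles

A fixed fleet with a given initial state serves a finite set of regions $\mathcal S$ during $[0,H)$, where $H$ is a multiple of the interval length $\Delta$. Each request type $z$ in a finite set $\mathcal Z$ has origin $o_z$, destination $d_z$, reward $r_z\ge0$, and duration $\ell_z\Delta$ for a positive integer $\ell_z$. Put $R:=\max_z r_z$.

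Requests $i=1,\ldots,I$ arrive in order at times $t_i$ with types $\xi_i$, and admissions do not affect arrivals. Request $i$ is *feasible* if a vehicle is idle at $o_{\xi_i}$ and $t_i+\ell_{\xi_i}\Delta\le H$. Only feasible requests can be accepted. Acceptance earns $r_{\xi_i}$ and sends the lowest-indexed idle vehicle at the origin to $d_{\xi_i}$, where it becomes idle when the trip ends. Rejected requests are lost, and vehicles do not move otherwise.

### 3.2. Demand estimation

A known map $\kappa$ assigns each time to one of finitely many demand contexts $j$. The history contains $N_{z,j}$ type-$z$ requests in context $j$, observed over a duration $E_j>0$. Let $n_{z,j|i}$ count such requests among the first $i-1$ requests of the operating day, and let $e_{j|i}$ be the time spent in context $j$ before $t_i$. The estimated arrival rate is

$$
\widehat\alpha_{z,j|i}:=\frac{N_{z,j}+n_{z,j|i}}{E_j+e_{j|i}}. \tag{1}
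$$

For a fixed window length $L$, the plan at request $i$ has $T_i:=\min\{L,\lceil(H-t_i)/\Delta\rceil\}$ intervals. The estimated request counts are

$$
\widehat q_{z,\tau|i}:=\int_{t_i+\tau\Delta}^{\min\{H,\,t_i+(\tau+1)\Delta\}}\widehat\alpha_{z,\kappa(u)|i}\,du,\qquad 0\le\tau<T_i. \tag{2}
$$

The true forecast $q^{\mathbb P}_{z,\tau|i}$ is the expected number of further type-$z$ requests in the same interval, given the history and the arrivals through request $i$.

## 4. Fleet planning and online admission

In this section we fix a feasible request $i$, a parameter $\theta>0$, and a finite nonnegative forecast $q$.

### 4.1. Vehicle service planning

A *node* is a pair $v=(s,\tau)$ with $s\in\mathcal S$ and $\tau\in\{0,1,\ldots\}$. Write $v+1:=(s,\tau+1)$, and write $v\preceq\bar v$ if the two nodes have the same region and $v$ is no later than $\bar v$. The planning window is $\mathcal N:=\{(s,\tau):\tau<T_i\}$. For $v=(s,\tau)\in\mathcal N$, let $b_v$ count the vehicles that are idle at $s$ or will finish their present trip there by $t_i+\tau\Delta$.

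The plan considers a finite set of *rides* $\omega$:

- Each pair $(z,\tau)$ with $0\le\tau<T_i$ and $t_i+(\tau+\ell_z)\Delta\le H$ is a forecast ride, with count $q_\omega=q_{z,\tau}$.
- The current request is an additional ride $\omega_0$, with type $\xi_i$, departure interval zero, and count $q_{\omega_0}=1$.

A ride of type $z$ departing in interval $\tau$ has reward $r_\omega=r_z$, start $\omega^-:=(o_z,\tau)$, and end $\omega^+:=(d_z,\tau+\ell_z)$. The plan chooses the fraction $p_\omega\in[0,1]$ of each count to serve:

$$
\begin{aligned}
\max_p\quad &F(p):=\sum_\omega q_\omega\bigl[r_\omega p_\omega+\theta p_\omega(1-p_\omega)\bigr]\\
\text{s.t.}\quad &w_v:=b_v+\sum_\omega q_\omega p_\omega\bigl(\mathbf 1\{\omega^+\preceq v\}-\mathbf 1\{\omega^-\preceq v\}\bigr)\ge0,\qquad v\in\mathcal N.
\end{aligned} \tag{3}
$$

The slack $w_v$ is the planned number of idle vehicles at $v$. We write $y:=p_{\omega_0}$ for the fraction assigned to the current request.

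Substituting $x_\omega=q_\omega p_\omega$ turns (3) into problem (4) of Mo et al. (2026), with the same vehicle constraints and the same multipliers for them. They omit rides with zero count, which contribute nothing to (3).

### 4.2. Dual prices and threshold admission

Problem (3) maximizes a concave quadratic over a polytope containing zero, so it has an optimal solution $p$. Because the constraints are affine, the KKT theorem applies (Boyd and Vandenberghe 2004, Sections 5.2.3 and 5.5). It gives multipliers $\lambda_v\ge0$ such that $\lambda_vw_v=0$ for every $v\in\mathcal N$ and $p$ maximizes $F+\sum_v\lambda_vw_v$ over the unit cube.

For any such multipliers, define the prices and adjusted rewards

$$
\rho_v:=\sum_{\bar v\in\mathcal N:\ v\preceq\bar v}\lambda_{\bar v},
\qquad
g_\omega:=r_\omega-\rho_{\omega^-}+\rho_{\omega^+}. \tag{4}
$$

Thus $\lambda_v=\rho_v-\rho_{v+1}$ on $\mathcal N$, and $\rho$ is zero outside $\mathcal N$. Given a threshold $\gamma\in(0,1)$, LSOA accepts when $g_{\omega_0}\ge\theta(2\gamma-1)$.

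The next result expresses each planned fraction through its adjusted reward.

**Proposition 1 (Planned fractions and prices).** *Let $\theta>0$ and define the nondecreasing function $\phi(g):=\min\{1,\max\{0,(g+\theta)/(2\theta)\}\}$. An optimal plan satisfies $p_\omega=\phi(g_\omega)$ whenever $q_\omega>0$. In particular, for $\gamma\in(0,1)$, LSOA accepts exactly when $y\ge\gamma$.*

*Proof.* The proof is in Section EC.1. □

Mo et al. (2026) derive this formula for the current request. We use it for the forecast rides as well. The function $\phi$ does not involve $q$, so a higher adjusted reward gives a weakly higher fraction even when two plans use different forecasts.

## 5. Revenue guarantees

Fix $\theta>0$ and $\gamma\in(0,1)$. The *learned policy* runs LSOA with $\widehat q$, and the *reference policy* runs it with $q^{\mathbb P}$. Their expected daily revenues, averaged over both the history and the operating day, are $\widehat V$ and $V^{\mathbb P}$.

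### 5.1. Forecast error at a fixed threshold

We begin with two plans for a single request.

**Lemma 1 (Sensitivity of the current fraction).** *Fix the fleet state, a feasible request, and $\theta>0$. Let $y$ and $y'$ be optimal current fractions for finite nonnegative forecasts $q$ and $q'$. Then*

$$
|y'-y|\le\min\Bigl\{1,\ \sum_\omega|q'_\omega-q_\omega|\Bigr\}.
$$

*Proof.* The proof is in Section EC.2. □

Taking $q'=q$ shows that $y$ is unique. By Proposition 1, the admission does not depend on which optimal plan or multipliers a solver returns.

Now follow the reference policy through the day. At a request $i$ that is feasible for it, let $y_i$ be its current fraction. Let $\varepsilon_i:=\sum_\omega|\widehat q_\omega-q^{\mathbb P}_\omega|$ be the forecast error over the rides in that plan. Any indicator involving $y_i$ is taken to be zero if request $i$ is infeasible for the reference policy.

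**Theorem 1 (Revenue comparison; Mo et al. 2026, Theorem 2).** *Let $\theta>0$, $\gamma\in(0,1)$, and $\mathbb E[I^2]<\infty$. Then*

$$
|\widehat V-V^{\mathbb P}|\le R\,\mathbb E\Bigl[\sum_{i=1}^I(I-i+1)\,\mathbf 1\bigl\{|y_i-\gamma|\le\min\{1,\varepsilon_i\}\bigr\}\Bigr]. \tag{5}
$$

*Proof.* The proof is in Section EC.3. □

Only requests whose fraction lies within the forecast error of the threshold contribute to this bound.

### 5.2. Revenue convergence with historical data

The two assumptions of Mo et al. (2026) control the size of the forecast error and the frequency of fractions near the threshold.

**Assumption 1 (Poisson arrivals).** Requests of different types arrive as independent Poisson processes with deterministic intensities $\alpha_{z,\kappa(u)}$, where $0\le\alpha_{z,j}<\infty$. The historical days and the operating day are independent and share these intensities.

**Assumption 2 (Margin condition).** There is a constant $0<M<\infty$, independent of the number of historical days, such that the reference policy satisfies

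$$
\mathbb E\Bigl[\sum_{i=1}^n(n-i+1)\,\mathbf 1\{|y_i-\gamma|\le m\}\,\Bigm|\,I=n\Bigr]\le Mm\,\frac{n(n+1)}2 \tag{6}
$$

for all $m\in[0,1]$ and all $n\ge1$ with $\mathbb P(I=n)>0$.

Let $h_j>0$ be the daily duration of context $j$. Put $h_{\min}:=\min_jh_j$ and $\Lambda:=\sum_{z,j}\alpha_{z,j}h_j$.

**Theorem 2 (Revenue convergence; Mo et al. 2026, Theorem 3).** *Fix the initial fleet, $\theta>0$, and $\gamma\in(0,1)$. Suppose that Assumptions 1 and 2 hold and that the history consists of $D\ge1$ complete days, so that $E_j=Dh_j$. Then*

$$
|\widehat V-V^{\mathbb P}|\le RML\Delta\left[\frac{\Lambda^2+2\Lambda}{2\sqrt D}\sum_{z,j}\sqrt{\frac{\alpha_{z,j}}{h_j}}+\frac{\Lambda^3+3\Lambda^2+\Lambda}{Dh_{\min}}\right]. \tag{7}
$$

*With all other parameters fixed, the right side is $O(D^{-1/2})$.*

*Proof.* The proof is in Section EC.4.1. □

The first term comes from sampling error in the history, and the second from updates made during the operating day. The next result shows that the order of the first term is attained.

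**Proposition 2 (Tightness).** *There is a fixed instance with one vehicle, one request type, two contexts, $L=1$, $\theta=1$, and $\gamma=1/2$ that satisfies the assumptions of Theorem 2 and has*

$$
\liminf_{D\to\infty}\sqrt D\,\bigl(V^{\mathbb P}-\widehat V\bigr)\ge\frac1{e\sqrt{2\pi}}.
$$

*Proof.* The proof is in Section EC.4.2. □

## 6. Conclusion and Discussion

The stability of LSOA follows from conservation of vehicles and the monotone response of planned fractions to prices. One level set of the price change combines these facts into the sensitivity bound. Under Poisson arrivals and the margin condition, the revenue theorem of Mo et al. (2026) then follows with its original constants.

The proof of Lemma 1 uses the quadratic term only through the monotonicity of $\phi$. The lemma therefore remains true when $\theta p(1-p)$ is replaced by any continuous strictly concave function $\psi(p)$, because the maximizer of $gp+\psi(p)$ on $[0,1]$ is unique and nondecreasing in $g$.

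As in the original theorem, the benchmark is LSOA with true forecasts. The bound does not compare either policy with optimal dispatch.

---

# Electronic Companion

## EC.1. Proof of Proposition 1

Let $f$ be a real function on the nodes that takes a constant value $c$ outside $\mathcal N$. For any node $\bar v$, the sum of $f_v-f_{v+1}$ over $v\in\mathcal N$ with $\bar v\preceq v$ telescopes to $f_{\bar v}-c$. (Both are zero if $\bar v\notin\mathcal N$.) The definition of $w_v$ in (3) therefore gives, for every $p$,

$$
\sum_{v\in\mathcal N}(f_v-f_{v+1})(w_v-b_v)=\sum_\omega q_\omega p_\omega\,(f_{\omega^+}-f_{\omega^-}). \tag{EC.1}
$$

Taking $f=\rho$ shows that the Lagrangian is

$$
F+\sum_v\lambda_vw_v=\sum_v\lambda_vb_v+\sum_\omega q_\omega\bigl[g_\omega p_\omega+\theta p_\omega(1-p_\omega)\bigr].
$$

An optimal plan maximizes this expression over the unit cube. Each bracket has the unique maximizer $\phi(g_\omega)$ on $[0,1]$, so $p_\omega=\phi(g_\omega)$ when $q_\omega>0$. For $0<\gamma<1$, the inequality $\phi(g)\ge\gamma$ is equivalent to $g\ge\theta(2\gamma-1)$. □

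## EC.2. Proof of Lemma 1

Use primes for the plan with forecast $q'$. The fraction of a ride with zero count does not appear in (3) and may be chosen freely. By Proposition 1, we may thus take $p_\omega=\phi(g_\omega)$ and $p'_\omega=\phi(g'_\omega)$ for every ride.

Clearly $|y'-y|\le1$. For the other bound, by symmetry it suffices to consider $y'>y$. Set

$$
\delta:=\rho'-\rho,\qquad f_v:=\mathbf 1\{\delta_v\ge\delta_{\omega_0^+}\},\qquad \sigma_\omega:=f_{\omega^+}-f_{\omega^-}.
$$

Outside $\mathcal N$ we have $\delta=0$, so $f$ is constant there. By (4),

$$
g'_\omega-g_\omega=\delta_{\omega^+}-\delta_{\omega^-},\qquad \lambda'_v-\lambda_v=\delta_v-\delta_{v+1}.
$$

Since $\delta$ is strictly larger where $f=1$ than where $f=0$, we obtain three sign relations.

**(a)** $\sigma_{\omega_0}=1$. Indeed, $y'>y$ forces $g'_{\omega_0}>g_{\omega_0}$, so $\delta_{\omega_0^-}<\delta_{\omega_0^+}$.

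**(b)** $\sigma_\omega(p'_\omega-p_\omega)\ge0$ for every ride. A nonzero $\sigma_\omega$ is the sign of $g'_\omega-g_\omega$, and $\phi$ is nondecreasing.

**(c)** $(f_v-f_{v+1})(w'_v-w_v)\le0$ for every $v\in\mathcal N$. If the first factor is $1$, then $\lambda'_v>\lambda_v\ge0$, so $w'_v=0\le w_v$. If it is $-1$, then $\lambda_v>\lambda'_v\ge0$, so $w_v=0\le w'_v$.

Apply (EC.1) with this $f$ to both plans and subtract. The supplies $b_v$ cancel, and (c) gives

$$
\begin{aligned}
0&\ge\sum_\omega\sigma_\omega(q'_\omega p'_\omega-q_\omega p_\omega)\\
&=\sum_\omega q_\omega\sigma_\omega(p'_\omega-p_\omega)+\sum_\omega\sigma_\omega p'_\omega(q'_\omega-q_\omega)\\
&\ge(y'-y)-\sum_\omega|q'_\omega-q_\omega|.
\end{aligned}
$$

In the last step, (b) lets us keep only the term $\omega_0$ of the first sum, and this term equals $y'-y$ by (a). The second sum is bounded using $|\sigma_\omega p'_\omega|\le1$. □

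## EC.3. Proof of Theorem 1

Run the two policies on the same history and the same requests. If they never disagree, their revenues are equal.

Otherwise, let $i$ be the first request on which they disagree. Their fleets coincide just before it, and the request is feasible because one policy accepts it. By Proposition 1, $\gamma$ lies between their two current fractions. Lemma 1 then gives $|y_i-\gamma|\le\min\{1,\varepsilon_i\}$.

The policies earn the same amount before request $i$, and each earns between $0$ and $R(I-i+1)$ from request $i$ onward. Their realized revenues therefore differ by at most $R$ times the $i$th summand in (5). The other summands are nonnegative, so taking expectations proves the theorem. □

## EC.4. Proof of Theorem 2 and tightness

### EC.4.1. Proof of Theorem 2

Poisson processes have independent increments, so $q^{\mathbb P}$ is given by (2) with $\alpha$ in place of $\widehat\alpha$. The reference policy thus depends only on the operating day. That day is independent of the historical error

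$$
X:=\sum_{z,j}\left|\frac{N_{z,j}}{Dh_j}-\alpha_{z,j}\right|.
$$

Since $N_{z,j}/(Dh_j)$ has mean $\alpha_{z,j}$ and variance $\alpha_{z,j}/(Dh_j)$, we have $\mathbb E[X]\le D^{-1/2}\sum_{z,j}\sqrt{\alpha_{z,j}/h_j}$.

By (1),

$$
\widehat\alpha_{z,j|i}-\alpha_{z,j}=\frac{(N_{z,j}-Dh_j\alpha_{z,j})+n_{z,j|i}-\alpha_{z,j}e_{j|i}}{Dh_j+e_{j|i}}.
$$

Here $\sum_{z,j}n_{z,j|i}\le I$ and $\sum_{z,j}\alpha_{z,j}e_{j|i}\le\Lambda$. A planning window lasts at most $L\Delta$, so every forecast error during the day satisfies

$$
\varepsilon_i\le L\Delta\sum_{z,j}|\widehat\alpha_{z,j|i}-\alpha_{z,j}|\le L\Delta\left(X+\frac{I+\Lambda}{Dh_{\min}}\right)=:\eta.
$$

Conditional on $(X,I)$, the number $\eta$ is fixed, and the operating day has the same law as it does conditional on $I$ alone. Theorem 1 and Assumption 2 with $m=\min\{1,\eta\}$ therefore give

$$
|\widehat V-V^{\mathbb P}|\le RM\,\mathbb E\left[\eta\,\frac{I(I+1)}2\right]
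=RML\Delta\left(\mathbb E[X]\,\frac{\mathbb E[I(I+1)]}2+\frac{\mathbb E[I(I+1)(I+\Lambda)]}{2Dh_{\min}}\right).
$$

Finally, $I$ is Poisson with mean $\Lambda$, so $\mathbb E[I(I+1)]=\Lambda^2+2\Lambda$ and $\mathbb E[I(I+1)(I+\Lambda)]=2(\Lambda^3+3\Lambda^2+\Lambda)$. Substitution gives (7). □

### EC.4.2. Proof of Proposition 2

Take $H=2$, $\Delta=L=\theta=1$, and $\gamma=1/2$. One vehicle starts idle in region 1. The only request type goes from region 1 to region 2, lasts one interval, and pays one. The contexts are $[0,1)$ and $[1,2)$, with arrival rates one and zero. No ride leaves region 2, so each policy serves at most one request.

At a feasible request, the plan contains the current ride and one forecast ride with some count $q$. Both have adjusted reward $1-\lambda_{(1,0)}$, so Proposition 1 gives $w_{(1,0)}=1-(1+q)y$. If this slack were positive, we would have $\lambda_{(1,0)}=0$ and $y=\phi(1)=1$, a contradiction. Hence $y=1/(1+q)$, and the request is accepted exactly when $q\le1$.

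The true count at the first request is $1-t_1$. The reference policy therefore accepts it, earns $\mathbf 1\{I\ge1\}$, and never earns less than the learned policy. Its only margin is

$$
y_1-\frac12=\frac{t_1}{2(2-t_1)}\ge\frac{t_1}4.
$$

Given $I=n$, the time $t_1$ is the minimum of $n$ independent uniform variables on $[0,1)$. The left side of (6) is thus at most $n\,\mathbb P(t_1\le4m\mid I=n)\le4n^2m$, and Assumption 2 holds with $M=8$.

Let $N\sim\operatorname{Poisson}(D)$ be the historical count in the first context. The count in the second context is zero. At the first request the estimated count is $(1-t_1)N/(D+t_1)$, so the learned policy rejects exactly when $t_1<(N-D)/(N+1)$. With probability $e^{-1}$ the day has exactly one request, whose time is then uniform and independent of $N$. Hence

$$
V^{\mathbb P}-\widehat V\ge e^{-1}\,\mathbb E\left[\frac{(N-D)_+}{N+1}\right],
$$

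where $x_+:=\max\{x,0\}$. By the central limit theorem and the law of large numbers, $\sqrt D\,(N-D)_+/(N+1)$ converges in distribution to $G_+$ for a standard normal variable $G$. Fatou's lemma and $\mathbb E[G_+]=1/\sqrt{2\pi}$ complete the proof. □
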